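# Percolation Bounds for Log-Determinant Relaxations and Gaussian Markov Random Fields

Claude

*Autonomous unpublished manuscript*

***Abstract*—The log-determinant relaxation approximates the marginals of a binary Markov random field by a convex program in which a Gaussian entropy replaces the discrete one. In experiments it remains reliable at strong coupling, where the sum-product algorithm reports order that is absent from the model. We prove guarantees of this kind for every graph and every coupling strength. For an attractive model, each correlation returned by the relaxation is at most the exact correlation of the model with parameters multiplied by a universal constant. For an arbitrary model, the influence of an observation on an estimate is bounded by a connection probability in independent bond percolation. Both results follow from an inequality for all nondegenerate Gaussian vectors. If the variances are one and the precision matrix is $Q$, then the canonical correlation between two sets of nodes is at most the probability that they are connected when each edge $(s,t)$ is kept independently with probability $1-\exp(-25|Q_{st}|)$. The proof represents the optimum of the relaxation as an electrical network and derives a deletion–contraction inequality.**

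***Index Terms*—Correlation decay, effective resistance, Gaussian free field, log-determinant relaxation, Markov random field, percolation.**

## I. Introduction

APPROXIMATE inference is hardest when the variables of a graphical model are strongly coupled. In this regime the sum-product algorithm [2] can count the same evidence repeatedly as it circulates around cycles. One weak observation may then determine the estimates throughout the graph, even if the true correlations decay quickly.

Wainwright and Jordan [1] proposed a convex alternative, based on a Gaussian entropy bound and a semidefinite outer bound on the marginal polytope. In their denoising experiments, this log-determinant relaxation stayed stable at couplings for which sum-product produced strongly skewed marginals. Convexity makes the optimum unique, but it does not by itself limit how far an influence can travel. We therefore ask: *can the relaxation produce long-range dependence that the couplings of the model cannot support?*

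Existing guarantees do not settle this question. The analyses of variational methods in [3]–[5], and the recent results in [6], concern the log partition function. Bounds on individual marginals have been obtained from local expansions [7] and, at high temperature, from spectral information [8]. Attractive models also admit randomized approximation [9], but this says nothing about the output of the relaxation.

We show that the answer is no, up to a universal factor in the coupling strength. Let $C(J)$ be the matrix of correlations returned by the normalized relaxation for parameters $J$, and let $\mu(J)$ be the exact correlations. For every attractive model and all nodes $s,t$, we prove that

$$
C_{st}(J/25)\;\le\;\mathbb P_J(s\leftrightarrow t)\;\le\;\mu_{st}(J). \tag{1}
$$

The middle term is the probability that $s$ and $t$ are connected when each edge $e$ is kept independently with probability $1-e^{-J_e}$. The second inequality is classical, and the first is our contribution. We also bound the sensitivity of the estimates to the observations, uniformly over their values. This covers the posterior distributions in the experiments of [1].

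Every positive definite correlation matrix solves some log-determinant relaxation, so our main theorem is an inequality for all Gaussian models. Earlier bounds on Gaussian correlations require a bounded condition number [10] or walk-summability [11], or take the form of a sum over paths [12]. Ours replaces the sum over paths by the probability that at least one path is open. Percolation bounds are known for discrete fields [13] and for reconstruction from noisy edge observations [14], [15]. We borrow from the latter works the strategy of comparing with percolation one edge at a time.

The closest earlier results concern the Gaussian free field. Lupu [16] expressed its correlations through a *dependent* percolation model. Duminil-Copin *et al.* [17] compared that model with independent percolation on bounded-degree graphs whose return probabilities decay as in dimension greater than four. Easo *et al.* [18] proved by another method that percolation occurs whenever the effective resistances to infinity are bounded, and Hartarsky *et al.* [19] gave a weighted isoperimetric criterion. These theorems produce an infinite cluster under a uniform geometric hypothesis. To our knowledge, ours is the first comparison with independent percolation that holds for all pairs of nodes, at all coupling strengths, with no hypothesis on the graph.

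Section II introduces the models and the relaxation. Section III associates an electrical network with the optimum and proves a comparison principle. Section IV establishes the two main theorems, and Section V gives examples. The longest calculation is deferred to the Appendix.

## II. Background and Problem Setup

### A. Binary Markov Random Fields

Let $V$ be a finite set, and let $J$ be a real symmetric matrix on $V$ with zero diagonal. Its *graph* has an edge wherever $J_{st}\ne0$. We consider the distribution

$$
p(x;J)\propto\exp\Big\{\sum_{s<t}J_{st}x_sx_t\Big\},\qquad x\in\{-1,+1\}^V,
$$

with correlations $\mu_{st}(J):=\mathbb E[X_sX_t]$. The model is *attractive* if $J\ge0$. Inequalities and absolute values of matrices are entrywise, except that $\preceq$ denotes the semidefinite order. Products and functions of vectors are also entrywise.

Node potentials are included by taking $V=\{0,1,\dots,n\}$ and conditioning on $X_0=1$. Then $\theta_s:=J_{0s}$ is the potential at node $s$, and $\mu_{0s}$ is the mean of $X_s$. We write $J^\circ$ for the restriction of $J$ to $\{1,\dots,n\}$. In a denoising problem, $J^\circ$ specifies the prior and the observations determine $\theta$.

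### B. The Relaxation

Define

$$
C(J):=\arg\max\Big\{\sum_{s<t}J_{st}C_{st}+\frac12\log\det C\;:\;C\succ0,\ C_{ss}=1\text{ for all }s\Big\}. \tag{2}
$$

The relaxation used in the experiments of [1, eq. (21) and App. C] has the same objective, but prescribes the diagonal $(1,4/3,\dots,4/3)$. Its solution is therefore

$$
D\,C(DJD)\,D,\qquad D:=\operatorname{diag}(1,2/\sqrt3,\dots,2/\sqrt3). \tag{3}
$$

We work with (2) and translate the results by means of (3).

We will use the following standard fact.

**(M)** A positive definite matrix with nonpositive off-diagonal entries has a nonnegative inverse. The inverse is strictly positive if the graph of the matrix is connected.

*Lemma 1 [Optimality]:* The matrix $C(J)$ is the unique positive definite matrix with unit diagonal such that

$$
Q:=C(J)^{-1}=\Lambda-J
$$

for some diagonal matrix $\Lambda=\operatorname{diag}(\lambda)$. It depends smoothly on $J$, and it is block diagonal over the components of the graph.

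*Proof:* The objective is strictly concave on a bounded convex set and tends to $-\infty$ at its relative boundary. Hence it has exactly one stationary point, which is the maximizer. Stationarity means that $(C^{-1})_{st}=-J_{st}$ for $s\ne t$. The Hessian is negative definite, so smoothness follows from the implicit function theorem. The last claim follows from uniqueness. □

### C. Bond Percolation

For $J\ge0$, let $\mathbb P_J$ be the law under which each edge $(s,t)$ is open independently with probability $1-e^{-J_{st}}$. We write $A\leftrightarrow B$ if an open path joins the sets $A$ and $B$. In this parameterization, parallel edges may be merged by adding their weights.

The random-cluster representation [20] writes $\mu_{st}(J)$ as a connection probability in a dependent percolation model. In that model, the conditional probability that an edge $e$ is open, given all other edges, is either $\tanh J_e$ or $1-e^{-2J_e}$. Since $1-e^{-z}\le\tanh z\le1-e^{-2z}$ for $z\ge0$, we have

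$$
\mathbb P_J(s\leftrightarrow t)\le\mu_{st}(J)\le\mathbb P_{2J}(s\leftrightarrow t). \tag{4}
$$

## III. Electrical Formulation

### A. The Network of an Optimum

Suppose that $J\ge0$ has a connected graph. Fix a root $o\in V$ and set

$$
U:=V\setminus\{o\},\qquad m_u:=C_{ou}(J).
$$

Then $m_o=1$, and $m_u>0$ by (M). Block inversion gives

$$
Q_{UU}\,m_U=J_{Uo},\qquad K:=(Q_{UU})^{-1}=C_{UU}-m_Um_U^T,\qquad K_{uu}=1-m_u^2. \tag{5}
$$

The identities (5) also hold for $J$ of arbitrary sign.

We now apply Doob's transform. Give edge $(u,v)$ the conductance $c_{uv}:=J_{uv}m_um_v$. Extend each function $f$ on $U$ by $f_o=0$, and define the grounded Laplacian

$$
(Lf)_u:=\sum_{v\in V}c_{uv}(f_u-f_v),\qquad u\in U.
$$

The first identity in (5) shows that $L=MQ_{UU}M$, where $M:=\operatorname{diag}(m_U)$. Thus the Green function $G:=L^{-1}$ satisfies

$$
G_{uv}=\frac{K_{uv}}{m_um_v}\ge0,\qquad G_{uu}=\frac1{m_u^2}-1. \tag{6}
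$$

Here $G_{uu}$ is the effective resistance between $u$ and the root. The correlations determine the conductances, and the resulting resistances determine the correlations.

If $\Phi$ is convex and differentiable with $\Phi(0)=0$, then applying the tangent inequality on each edge gives

$$
L\Phi(f)\le\Phi'(f)\,Lf. \tag{7}
$$

We also use the *minimum principle*: if $f\ge0$ on a set $N\subset U$ and $Lf\ge0$ on $U\setminus N$, then $f\ge0$. This follows by applying (M) to the restriction of $L$ to $U\setminus N$.

### B. A Comparison Principle

The next lemma shows that a vector satisfying (6) as an inequality lies below the optimum.

*Lemma 2 [Subsolutions]:* Let $J\ge0$, $o\in V$ and $r\in[0,1]^V$. Suppose that for every $s\ne o$, and every $f$ with $f_o=0$,

$$
r_s^2f_s^2\le(1-r_s^2)\sum_{u<v}J_{uv}r_ur_v(f_u-f_v)^2. \tag{8}
$$

Then $r_s\le C_{os}(J)$ for all $s$.

*Proof:* Increasing $J$ preserves (8), so by continuity we may assume that the graph is connected. Suppose that $\tau:=\max_u r_u/m_u$ exceeds one, and let $s$ attain the maximum. Then $s\neq o$. Take $f=Ge_s$. The sum in (8) is at most $\tau^2f^TLf=\tau^2G_{ss}$, so

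$$
r_s^2G_{ss}\le\tau^2(1-r_s^2).
$$

By (6), the left side equals $\tau^2(1-m_s^2)$. Hence $r_s\le m_s$, a contradiction. □

To construct subsolutions, we use the following identity. For symmetric matrices $Q,Y$ and $F=\operatorname{diag}(f)$, expanding the squares gives

$$
\operatorname{tr}(QFYF)=\sum_u f_u^2(QY)_{uu}-\sum_{u<v}Q_{uv}Y_{uv}(f_u-f_v)^2. \tag{9}
$$

For a Gaussian vector $Z$, let $\operatorname{corr}(A,B)$ denote the largest correlation between a linear function of $Z_A$ and a linear function of $Z_B$.

*Proposition 1:* Let $J$ have arbitrary signs, and let $Z\sim\mathcal N(0,C(J))$. Partition $V$ into nonempty blocks $V_a$, $a\in V^*$. Let $J^*$ be a coupling matrix on $V^*$ with

$$
J^*_{ab}\ge\sum_{s\in V_a,\,t\in V_b}|J_{st}|\qquad(a\ne b).
$$

Then $\operatorname{corr}(V_a,V_b)\le C_{ab}(J^*)$.

*Proof:* Write $C=C(J)$ and $Q=C^{-1}$. Fix $o\in V^*$ and a vector $\alpha$ supported on $V_o$ with $\alpha^TC\alpha=1$. Set $y:=C\alpha$ and

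$$
r_a:=\max\{\beta^Ty:\ \beta\text{ is supported on }V_a,\ \beta^TC\beta=1\}.
$$

Then $r_a\in[0,1]$, and $|y_s|\le r_a$ for $s\in V_a$.

Let $f$ be a function on $V^*$ with $f_o=0$. Regard it as a function on $V$ that is constant on blocks, and put $w:=fy$. Apply (9) with $Y=yy^T$. The first sum vanishes, because $Qy=\alpha$ is supported where $f=0$. Therefore

$$
w^TQw=\sum_{s<t}J_{st}y_sy_t(f_s-f_t)^2\le\sum_{a<b}J^*_{ab}r_ar_b(f_a-f_b)^2.
$$

For $a\ne o$, let $\beta$ attain $r_a$, and put $\gamma:=\beta-r_a\alpha$. Then $\gamma^Tw=r_af_a$ and $\gamma^TC\gamma=1-r_a^2$. The Cauchy–Schwarz inequality $(\gamma^Tw)^2\le(\gamma^TC\gamma)(w^TQw)$ now gives (8) for $J^*$. By Lemma 2, $r_a\le C_{oa}(J^*)$. Maximizing over $\alpha$ completes the proof. □

Taking singleton blocks shows that

$$
|J|\le J^*\quad\Longrightarrow\quad|C(J)|\le C(J^*). \tag{10}
$$

Thus the relaxation obeys the same comparison inequality as exact binary models [21].

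## IV. Percolation Bound

A connection probability is an affine function of each edge probability. We will show that $C_{os}$ is a *convex* function of a suitably chosen probability on any edge at the root. Repeated deletion and contraction then gives the bound.

### A. Response to a Single Edge

We return to the setting of Section III-A. Fix $j\in U$, and let primes denote derivatives with respect to $z:=J_{oj}$. Define $\rho:=m_j$ and the following vectors on $U$:

$$
\psi_u:=\frac{m_u'}{m_u},\qquad \nu_u:=m_u^2\lambda_u',\qquad \varphi_u:=\rho\,G_{uj}.
$$

Note that $L\varphi=\rho e_j$. We also define the matrices

$$
H_{uv}:=G_{uv}^2,\qquad T:=2I+HL.
$$

*Lemma 3 [First Derivative]:* The matrix $T$ has a nonnegative inverse, and

$$
L\psi+\nu=\rho e_j,\qquad T\psi=\varphi^2/\rho,\qquad \nu\ge0,\qquad 0\le\psi\le\varphi. \tag{11}
$$

Moreover,

$$
G(\nu\varphi)\le\rho\varphi+(1-\rho^2)\mathbf 1. \tag{12}
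$$

*Proof:* Let $g:=Ge_u$. For $v\ne u$, (7) gives

$$
T_{uv}=(Lg^2)_v\le2g_v(Lg)_v=0.
$$

Since $L\mathbf 1\ge0$, we also have $T\mathbf 1\ge2\cdot\mathbf 1$. If a vector $f$ has a negative minimum at $u$, it follows that $(Tf)_u\le f_u(T\mathbf 1)_u<0$. Hence $Tf\ge0$ implies $f\ge0$, so $T$ is invertible and $T^{-1}\ge0$.

Next we differentiate (5). Writing $\Lambda$ for its restriction to $U$, we obtain

$$
Q_{UU}m_U'+\Lambda'm_U=e_j,\qquad K'=-K\Lambda'K,\qquad K'_{uu}=-2m_um_u'. \tag{13}
$$

In the network variables, these equations read $L\psi+\nu=\rho e_j$ and $H\nu=2\psi$. Eliminating either unknown yields

$$
T\psi=\rho He_j=\varphi^2/\rho,\qquad T^T\nu=2\rho e_j.
$$

Thus $\psi\ge0$ and $\nu\ge0$. Finally, $\psi=\varphi-G\nu\le\varphi$, which proves (11).

The inequality $\psi\ge0$ says that strengthening an edge at the root cannot decrease a correlation with the root. Applying this with $j$ as the root shows that $C_{uj}'\ge0$ for all $u\in U$. Since $C_{uj}=K_{uj}+m_u\rho$, we have

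$$
0\le C_{uj}'/m_u=-\big(G(\nu\varphi)\big)_u+\rho\psi_u+\rho\psi_j.
$$

Now (12) follows from $\psi\le\varphi$ and $\rho\varphi_j=1-\rho^2$. □

The sign of $\nu$ is closely related to Chen's theorem on entrywise squares of inverse M-matrices [22], although the proof above does not use that theorem.

### B. A Bound on Saturation

The central estimate says that the response to an edge cannot die out abruptly as the edge is strengthened.

*Lemma 4 [Second Derivative]:* For every $u\in U$,

$$
m_u''\ge-25\,m_u'. \tag{14}
$$

The proof is in Appendix B. It is essential that (14) holds separately at every node, including distant nodes at which $m_u'$ is exponentially small.

### C. The Main Inequality

*Theorem 1:* Let $Z$ be a Gaussian vector indexed by $V$, with positive definite covariance $\Sigma$. For $s\ne t$, define

$$
W_{st}:=|(\Sigma^{-1})_{st}|\sqrt{\Sigma_{ss}\Sigma_{tt}}.
$$

Then for all disjoint nonempty sets $A,B\subset V$,

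$$
\operatorname{corr}(A,B)\le\mathbb P_{25W}(A\leftrightarrow B). \tag{15}
$$

*Proof:* We first show, by induction on the number of edges, that for $J\ge0$ and $o\ne s$,

$$
C_{os}(J)\le\mathbb P_{25J}(o\leftrightarrow s). \tag{16}
$$

If $o$ and $s$ lie in different components, both sides vanish. Otherwise, restrict to their component and choose an edge $e=(o,j)$. Let $h(z)$ be the value of $C_{os}$ when $J_e$ is replaced by $z\ge0$.

The graph is connected for $z>0$, so Lemma 4 shows that $e^{25z}h'(z)$ is nondecreasing. Since $h$ is continuous at zero, it is a convex function of $p:=1-e^{-25z}\in[0,1)$. Consequently

$$
h(z)\le(1-p)\,h(0)+p\,\sup h. \tag{17}
$$

The induction hypothesis for the graph with $e$ deleted gives

$$
h(0)\le\mathbb P_{25J}(o\leftrightarrow s\mid e\text{ closed}).
$$

Let $J/e$ be obtained by merging $j$ into $o$ and adding parallel weights. This matrix has fewer edges and does not depend on $z$. If $s\ne j$, then Proposition 1 and the induction hypothesis give

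$$
\sup h\le C_{os}(J/e)\le\mathbb P_{25J}(o\leftrightarrow s\mid e\text{ open}).
$$

If $s=j$, this conditional probability is one and again bounds $\sup h$. Substituting into (17) at $z=J_e$ proves (16).

For the general case, rescale $Z$ to have unit variances. By Lemma 1, its covariance is $C(J)$ for a matrix $J$ with $|J|=W$. Form $W^*$ by merging $A$ into a node $a$ and $B$ into a node $b$. Proposition 1 and (16) give

$$
\operatorname{corr}(A,B)\le C_{ab}(W^*)\le\mathbb P_{25W^*}(a\leftrightarrow b)=\mathbb P_{25W}(A\leftrightarrow B).
$$

□

Combining (10), (16) and (4) gives the guarantee for marginals.

*Corollary 1:* For every $J$ and all $s,t\in V$,

$$
|C_{st}(J)|\le\mathbb P_{25|J|}(s\leftrightarrow t)\le\mu_{st}(25|J|).
$$

In particular, (1) holds for every attractive model.

Thus one solution of (2), at parameters $J/25$, gives lower bounds on all means and pairwise correlations of an attractive model. For the original scaling (3), the estimated moments are at most $\frac43\mu_{st}(34|J|)$ in absolute value.

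### D. Sensitivity to the Observations

In denoising, the node potentials have both signs and may be large. Paths through node $0$ then make Corollary 1 uninformative. The next theorem depends only on the prior couplings.

*Theorem 2:* Let $\widehat\mu_s:=C_{0s}(J)$ be the estimated mean at node $s$. For arbitrary couplings $J^\circ$, arbitrary node potentials $\theta$, and all $s,j\in\{1,\dots,n\}$,

$$
\Big|\frac{\partial\widehat\mu_s}{\partial\theta_j}\Big|\le\sqrt2\;\mathbb P_{50|J^\circ|}(s\leftrightarrow j)\le\sqrt2\;\mu_{sj}(50|J^\circ|). \tag{18}
$$

*Proof:* Take $o=0$. Equations (5) and (13) require neither positivity nor connectedness. Write $\chi:=m_U'$ and define

$$
Y:=K'K^{-1}K'+2\chi\chi^T\succeq0.
$$

By (13), we have $K^{-1}K'K^{-1}K'=-\Lambda'K'$ and $K^{-1}\chi=e_j-\Lambda'm_U$. Hence

$$
(K^{-1}Y)_{uu}=2\lambda_u'm_u\chi_u+2\chi_u(\delta_{uj}-\lambda_u'm_u)=2\chi_j\delta_{uj}. \tag{19}
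$$

Every matrix $S\succeq0$ satisfies $S\preceq\operatorname{tr}(K^{-1}S)\,K$. Since $K_{uu}\le1$, this gives

$$
S_{uu}\le\operatorname{tr}(K^{-1}S). \tag{20}
$$

Taking $S=Y$ yields $2\chi_u^2\le Y_{uu}\le2\chi_j$ for every $u$. The case $u=j$ shows that $\chi_j\le1$. Therefore $r_u:=\frac12\sqrt{Y_{uu}}$ satisfies

$$
r_u^2\le\tfrac12,\qquad|\chi_u|\le\sqrt2\,r_u,\qquad|Y_{uv}|\le4r_ur_v.
$$

Now let $f$ be a function on $\{1,\dots,n\}$ with $f_j=0$. Apply (20) to $S=FYF$, and evaluate the trace by (9) and (19). We obtain

$$
r_s^2f_s^2\le\sum_{u<v}|J^\circ_{uv}|r_ur_v(f_u-f_v)^2\le(1-r_s^2)\sum_{u<v}2|J^\circ_{uv}|r_ur_v(f_u-f_v)^2.
$$

Lemma 2, with root $j$, gives $r_s\le C_{js}(2|J^\circ|)$. Corollary 1 completes the proof. □

For $J^\circ\ge0$, the exact posterior satisfies $0\le\partial\mu_{0s}/\partial\theta_j\le\mu_{sj}(J^\circ)$ for all $\theta$, by an inequality of Ding *et al.* [23]. Theorem 2 shows that the relaxation obeys the same upper bound, up to universal constants. For the scaling (3), the bound becomes $2\mu_{sj}(67|J^\circ|)$.

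## V. Examples

### A. Comparison With Sum-Product

The sum-product algorithm satisfies neither guarantee, for any choice of constants. Consider the circular ladder, formed from two $n$-cycles by joining corresponding nodes. Give every edge coupling one, and put a potential $\varepsilon>0$ at a single node.

With $g(h):=\operatorname{artanh}(\tanh(1)\tanh h)$, the message updates are

$$
h_{s\to t}\leftarrow\theta_s+\sum_{u\sim s,\ u\ne t}g(h_{u\to s}).
$$

Started from zero, the messages increase to a fixed point at which all of them are positive. The smallest message $h$ satisfies $h\ge2g(h)$. Since $2g'(0)>1$, this forces $h\ge\delta$ for some $\delta>0$ independent of $n$ and $\varepsilon$. Every estimated mean is therefore at least $\tanh\delta$, and reversing the sign of $\varepsilon$ reverses all of them.

On the other hand, a node $d$ rungs from the observation is separated from it by $d$ disjoint cuts of four edges each. By (4), its exact mean is at most $(1-e^{-8\kappa})^d$, even after all parameters are multiplied by $\kappa$. By Corollary 1 and Theorem 2, the log-determinant estimate and its sensitivity also decay exponentially in $d$.

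### B. Limits of the Guarantee

On a path with $n$ edges of coupling $z$, Lemma 1 shows that the estimated correlation between the endpoints is $a^n$, where $a\in[0,1)$ solves $a/(1-a^2)=z$. The exact correlation is $(\tanh z)^n$.

Taking $n=1$ and $z\to0$ shows that the constant $25$ cannot be replaced by a number below one. Taking $z=\log n$ shows that no reverse inequality is possible: the exact correlation tends to one, while the estimate at coupling $\kappa z$ tends to zero for every fixed $\kappa$.

### C. Infinite Networks

Theorem 1 can also be read as a lower bound on connection probabilities.

*Corollary 2:* Consider a connected, locally finite, transient network with conductances $c_{uv}$. Let $R_u$ be the effective resistance from $u$ to infinity. Fix $\tau>0$ and set

$$
W_{uv}:=c_{uv}\sqrt{(\tau+R_u)(\tau+R_v)}.
$$

Then for every node $s$,

$$
\mathbb P_{25W}(s\leftrightarrow\infty)\ge\sqrt{\tau/(\tau+R_s)}.
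$$

*Proof:* Take a finite set $B\ni s$ and merge its complement into a node $o$. Let $Z$ be the Gaussian free field with zero value at $o$, plus an independent constant with law $\mathcal N(0,\tau)$. Its precision matrix is the network Laplacian plus $e_oe_o^T/\tau$. By Rayleigh monotonicity, $\operatorname{var}(Z_u)\le\tau+R_u$. Also $\operatorname{var}(Z_o)=\operatorname{cov}(Z_o,Z_s)=\tau$. The weights in Theorem 1 are thus at most the merged weights $W$, and

$$
\mathbb P_{25W}(s\leftrightarrow B^c)\ge\sqrt{\tau/(\tau+R_s)}.
$$

Now let $B$ increase to the whole network. □

No uniform bound on the resistances is needed. When they are bounded, we recover the existence of a percolation phase proved in [18]. Combined with the escape probability bound in [24, Cor. 1.3], the corollary also recovers the transient case of a theorem of [19]: transitive graphs of degree $\Delta$ and superlinear growth have critical probability $O(1/\Delta)$.

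## VI. Discussion

The log-determinant relaxation transmits no more dependence than independent percolation with comparable edge weights. This holds for every graph and every coupling strength, and it rules out the spurious long-range order to which sum-product is prone. The same argument bounds canonical correlations in all Gaussian graphical models.

The results have three limitations. First, they are one-sided, and Section V-B shows that this is unavoidable. Second, they do not cover the versions of the relaxation in [1] that impose further constraints on the marginals. Third, the constant $25$ is not optimized. We conjecture that $C(J)\le\mu(J)$ for every attractive model, with no rescaling, but we have not proved this.

## Appendix

### A. Vector-Valued Nodes and Multinomial States

Theorem 1 remains true when each $Z_s$ is a vector, with

$$
W_{st}:=\big\|\Sigma_{ss}^{1/2}(\Sigma^{-1})_{st}\Sigma_{tt}^{1/2}\big\|_{\mathrm{op}}.
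$$

To see this, normalize so that $\Sigma_{ss}=I$ and repeat the proof of Proposition 1. Each $y_s$ is now a vector with $\|y_s\|\le r_a$ for $s\in V_a$. The edge term $J_{st}y_sy_t$ becomes $-y_s^TQ_{st}y_t$, which is at most $W_{st}r_ar_b$. The comparison is still with a scalar model, to which (16) applies.

The lower bound (1) extends to the $q$-state Potts model $p(x)\propto\exp\{\sum_{s<t}J_{st}\mathbb I[x_s=x_t]\}$ with $J\ge0$. In its random-cluster representation [20], each edge is open with conditional probability at least

$$
\frac{e^{J_e}-1}{e^{J_e}-1+q}\ge1-e^{-J_e/q}.
$$

Together with (16), this gives

$$
\frac{q\Pr[X_s=X_t]-1}{q-1}\ge C_{st}\Big(\frac{J}{25q}\Big).
$$

### B. Proof of Lemma 4

Set $\zeta_u:=-m_u''/m_u$. We must show that $\zeta\le25\psi$. Since $T^{-1}\ge0$, we may compare vectors after applying $T$.

*Step 1: An equation for the second derivative.* Differentiating (13) gives

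$$
Q_{UU}m_U''+2\Lambda'm_U'+\Lambda''m_U=0,
$$

$$
K''=2K\Lambda'K\Lambda'K-K\Lambda''K,\qquad K''_{uu}=-2(m_u')^2-2m_um_u''.
$$

Define

$$
\xi_u:=m_u^2\lambda_u'',\qquad b_u:=\sum_{v,w\in U}G_{uv}\nu_vG_{vw}\nu_wG_{wu}.
$$

The preceding equations become

$$
\xi=L\zeta-2\nu\psi,\qquad 2b-H\xi=2\zeta-2\psi^2.
$$

Eliminating $\xi$, we find

$$
T\zeta=2b+2H(\nu\psi)+2\psi^2.
$$

Both $G$ and $\nu$ are nonnegative. Applying $2G_{uv}G_{uw}\le G_{uv}^2+G_{uw}^2$ in the definition of $b$ therefore gives $b\le H(\nu\,G\nu)$. Since $G\nu=\varphi-\psi$ and $0\le\psi\le\varphi$, we conclude that

$$
T\zeta\le2H(\nu\varphi)+2\varphi^2. \tag{21}
$$

*Step 2: The region where $\varphi$ is large.* Let $N:=\{u\in U:\varphi_u\ge2\}$ and $\omega:=\nu\varphi\mathbf 1_N$. On $N$, inequality (12) gives

$$
G\omega\le G(\nu\varphi)\le\Big(\rho+\frac{1-\rho^2}2\Big)\varphi\le\varphi.
$$

Outside $N$, we have $L(\varphi-G\omega)=\rho e_j\ge0$. By the minimum principle,

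$$
0\le G\omega\le\varphi\quad\text{on all of }U. \tag{22}
$$

*Step 3: A barrier.* Define

$$
w:=3\varphi-G\omega+2\psi.
$$

By (11) and (22),

$$
2\varphi\le w\le5\varphi,\qquad Lw=5\rho e_j-\omega-2\nu. \tag{23}
$$

Let $\Phi$ be the convex function on $[0,\infty)$ with $\Phi(0)=0$ and $\Phi'(x)=\min\{x/4,1\}$. Put $k:=\Phi(w)$. Then

$$
0\le k\le w^2/8\le\tfrac{25}{8}\varphi^2. \tag{24}
$$

On $N$, we have $w\ge4$, so $\Phi'(w)=1$ and $\omega=\nu\varphi$. Outside $N$, we have $\Phi'(w)\ge\varphi/2$. In both cases $\Phi'(w)(\omega+2\nu)\ge\nu\varphi$. Using (7), (23) and $\Phi'\le1$, we obtain

$$
Lk\le\Phi'(w)\,Lw\le5\rho e_j-\nu\varphi.
$$

Multiply by the nonnegative matrix $H$. Since $HL=T-2I$ and $\rho He_j=\varphi^2/\rho$, this gives

$$
H(\nu\varphi)\le5\varphi^2/\rho-Tk+2k. \tag{25}
$$

*Step 4: Conclusion.* Combining (21), (24) and (25), and using $\rho\le1$, we have

$$
T(\zeta+2k)\le\frac{10\varphi^2}{\rho}+\frac{25}{2}\varphi^2+2\varphi^2\le\frac{25\varphi^2}{\rho}=25\,T\psi.
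$$

Since $T^{-1}\ge0$ and $k\ge0$, it follows that $\zeta\le25\psi$, which is (14). □
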